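# Community detection below the square-root barrier: a classification of multi-layer block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-layer network with $n$ nodes, $L$ layers and edge density $\rho$, the sum of adjacency matrices reveals communities down to $\rho\approx 1/(nL)$, unless the layers cancel. The debiased sum of squared adjacency matrices tolerates cancellation but needs $\rho\gtrsim1/(n\sqrt L)$, a rate believed optimal for efficient methods in the worst case. We determine which models are subject to this barrier. To every multi-layer degree-corrected stochastic block model with a fixed number of communities we attach an order $r\in\{1,2,\dots,\infty\}$. The order gives the statistical threshold up to constants. It also gives a computational threshold, which we attain in polynomial time and match, up to a factor $O(D^4)$, by a lower bound for polynomials of degree $D$. For $L\le n$, this threshold is $1/(nL)$ if $r$ is finite and $1/(n\sqrt L)$ otherwise. For larger $L$, infinitely many intermediate thresholds occur. Generic models have $r\le2$ and no statistical-computational gap. Our algorithms also estimate the number of communities consistently.

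**Keywords:** multi-layer networks; community detection; degree-corrected stochastic block model; equitable partitions; low-degree polynomials

## 1. Introduction

A multi-layer network records several relations among the same nodes, such as trade in different products or contacts on different days. Often each layer is too sparse to show any community structure, so the layers must be combined. This is difficult because two groups may attract each other in one layer and avoid each other in the next.

When all layers are assortative, the quantity that matters is the total degree $nL\rho$ [1, 2]. For general layers, Lei, Chen and Lynch [3] proved that least squares is consistent when $n\sqrt L\rho$ exceeds a polylogarithmic factor. Lei and Lin [4] reached this scale efficiently with $S_{\rm sum}=\sum_l(A_l^2-D_l)$, where $A_l$ and $D_l$ are the adjacency and degree matrices of layer $l$. Lei, Zhang and Zhu [5] studied two equal communities with layers of random sign. For that model they found the statistical threshold $1/(nL)$ and gave low-degree evidence that efficient methods need $1/(n\sqrt L)$. Agterberg [6] obtained an analogous worst-case picture under Gaussian noise. Sharp thresholds are known for two communities and boundedly many layers [7].

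Qing [8] extended spectral clustering on $A_{\rm sum}=\sum_lA_l$ and on $S_{\rm sum}$ to the degree-corrected model. From a comparison of error bounds, Qing concluded that $S_{\rm sum}$ is nearly always preferable. This leaves open how sparse a *given* model can be, and whether either matrix is the right one to use. More broadly, Välimaa and Leskelä [9] ask which structural properties of tensor block models produce a statistical-computational gap. We answer these questions for multi-layer networks. The contributions are the following.

- We define the order $r$ of a model. Put
$$\rho_s=\max\Big\{\frac1{nL},\ \frac1{n^2}\Big(\frac nL\Big)^{1/s}\Big\}\quad(1\le s<\infty),\qquad \rho_\infty=\frac1{n\sqrt L},$$
$$\rho_{\rm stat}=\rho_{\min(r,2)},\qquad \rho_{\rm comp}=\min(\rho_r,\rho_\infty).\tag{1}$$
Consistent community detection is possible if and only if $\rho/\rho_{\rm stat}\to\infty$.
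- We give polynomial-time algorithms that recover the communities and their number whenever $\rho/\rho_{\rm comp}\to\infty$. No logarithmic factor, assortativity or eigenvalue condition is needed.
- Where the two thresholds differ, we prove that polynomials of degree $D$ fail for $\rho\le cD^{-4}\rho_{\rm comp}$, provided the connectivities are bounded away from zero.
- We show that a gap requires two communities whose expected degrees are proportional across the layers. It is therefore absent from generic models, including the simulation design of [8] and the model of [5] with unequal communities.

We build on several earlier ideas. Pairwise independence is a known source of hardness in planted constraint satisfaction [10], and a nonzero prior mean is known to help in spiked tensor models [11]. Our algorithm is a statistical form of colour refinement for equitable partitions [12]. It uses Grothendieck's inequality as in [13], cut-norm fitting as in [14], balls of random radius as in [15], and the degree-two reduction of [16]. The low-degree bound uses the cumulant method of Schramm and Wein [17], in a dual form in the spirit of [18]. The voting step follows [19].

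Section 2 describes the model and Section 3 the algorithms. Section 4 states the results and compares them with spectral clustering. Section 5 treats the number of communities, and Section 6 concludes. Appendix A contains the proofs.

*Notation.* Write $[n]=\{1,\dots,n\}$, $M'$ for the transpose, $\circ$ for the entrywise product and $\|\cdot\|_1$ for the sum of absolute entries. A set in place of an index means summation over that set, except in the averages (2). For $z\in[K]^n$ and an array $F$ indexed by $[K]^h$, the array $F[z]$ has entries $F(z_{i_1},\dots,z_{i_h})$. The cut norm of an array indexed by $[n]^h$ is
$$\|T\|_\square=\max\{|\langle T,u_1\otimes\dots\otimes u_h\rangle|:u_1,\dots,u_h\in[-1,1]^n\}.$$
Constants do not depend on $n$, $L$ or $\rho$.

## 2. The multi-layer degree-corrected stochastic block model

Fix $K\ge2$. Node $i$ has a label $z_i\in[K]$ and a degree parameter $\theta_i$. Layer $l$ has a symmetric $K\times K$ connectivity matrix $B_l$. The layers are undirected and have no loops. Independently for $i<j$ and $l\in[L]$,
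$$A_l(i,j)\sim{\rm Bernoulli}(\Omega_l(i,j)),\qquad \Omega_l(i,j)=\rho\,\theta_i\theta_jB_l(z_i,z_j).$$
The parameters $L,\rho,z,\theta,B_l$ may depend on $n\to\infty$. Put $w_i=\theta_i/n$ and $\mathcal C_k=\{i:z_i=k\}$. We assume the following throughout.

**Assumption 1.** $\rho\to0$, $\sum_i\theta_i=n$, $0<\theta_i\le C_0$ and $0\le B_l(k,m)\le C_0$.

**Assumption 2.** $w(\mathcal C_k)\to\pi_k>0$, and the empirical distribution of $B_1,\dots,B_L$ converges weakly to a law $\mu$. A random matrix $B\sim\mu$ satisfies $\mathbb E[B]\pi=\mathbf 1$.

**Assumption 3.** No two rows of $B$ are equal almost surely.

The limits in Assumption 2 always exist along a subsequence. The identity $\mathbb E[B]\pi=\mathbf 1$ is a normalization. If $\gamma=\mathbb E[B]\pi$ is any positive vector, multiply $\theta_i$ by $\gamma_{z_i}$, divide $B_l(k,m)$ by $\gamma_k\gamma_m$, and adjust the overall scales. Assumption 3 says that no two communities coincide in the limit.

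For estimated labels $\hat z$ with $\hat K$ classes, the clustering error is
$$\hat f=\min_\sigma\sum_iw_i\mathbb 1\{\hat z_i\ne\sigma(z_i)\},$$
where $\sigma$ ranges over injections from $[K]$ to $\mathbb N$. A method is *consistent* if $\mathbb P(\hat K=K)\to1$ and $\hat f\to0$ in probability. When $\min_i\theta_i$ is bounded below, $\hat f$ is comparable to the fraction of misclassified nodes.

Our upper bounds hold for deterministic $z$ and $B_l$. Our lower bounds concern the *random model*. There, $\theta$ is any known vector allowed by Assumption 1, the $z_i\sim\pi$ and $B_l\sim\mu$ are all independent, and $L\to\infty$. The convergence in Assumption 2 then holds in probability, so the upper bounds apply to the random model too.

## 3. Algorithms

### 3.1. Silent partitions and the ideal algorithm

Suppose we know the communities only up to a partition $\mathcal P$ of $[K]$. For cells $U,V$ of $\mathcal P$, define
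$$\bar B(k,V)=\sum_{m\in V}\frac{\pi_m}{\pi(V)}B(k,m),\qquad \bar B(U,V)=\sum_{k\in U}\frac{\pi_k}{\pi(U)}\bar B(k,V).\tag{2}$$
Let $B^{\mathcal P}$ be the $K\times K$ matrix equal to $\bar B(U,V)$ on $U\times V$. It describes a layer as seen through $\mathcal P$.

**Definition 1.** The partition $\mathcal P$ is *equitable* if $\bar B(k,V)=\bar B(U,V)$ almost surely, for all cells $U,V$ and all $k\in U$. It is *$s$-silent* if both of the following hold:

1. $\mathbb E[(B-B^{\mathcal P})\,p(B^{\mathcal P})]=0$ for every real polynomial $p$ of degree at most $s-1$ in the matrix entries.
2. If $s\ge2$, then $\mathcal P$ is equitable.

It is *$\infty$-silent* if it is $s$-silent for all $s$. The *order* $r$ of $(\pi,\mu)$ is the least $s$ for which the partition into singletons is the only $s$-silent partition. If there is no such $s$, then $r=\infty$.

An $(s+1)$-silent partition is $s$-silent, and there are finitely many partitions. Hence $r=\infty$ exactly when some $\infty$-silent partition merges two communities. By the Weierstrass theorem, $\mathcal P$ is $\infty$-silent exactly when it is equitable and $\mathbb E[B\mid B^{\mathcal P}]=B^{\mathcal P}$.

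**Lemma 1.** *Let $s<\infty$. Consider the $K\times K$ matrices with $(k,m)$ entries*
$$\mathbb E\Big[B(k,m)\prod_{a=2}^t\bar B(U_a,V_a)\Big],\qquad 1\le t\le s,\tag{3}$$
*and, if $s\ge2$,*
$$\mathbb E[\bar B(k,V)\bar B(m,V)],\tag{4}$$
*where $U_a,V_a,V$ range over the cells of $\mathcal P$. Then $\mathcal P$ is $s$-silent if and only if, in each of these matrices, rows in the same cell are equal.*

This suggests an ideal algorithm for known $(\pi,\mu)$:

- Start with the partition that has one cell.
- Split each cell according to the rows of (3) and (4).
- Repeat until nothing changes.

It stops at an $s$-silent partition, so it separates all communities when $s\ge r$. Matrix (3) is a weighted sum of layers, with weights computed from the current partition. In the first round, (4) is the Gram matrix of the expected layer-wise degrees. It therefore uses the matrices $D_l$ that $S_{\rm sum}$ subtracts.

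**Lemma 2.**

(a) *$r=1$ if and only if the rows of $\mathbb EB$ are distinct.*

(b) *$r\le2$ if no two entries of $B\pi$ are equal almost surely. This holds whenever $\mu$ is not supported on a hyperplane of the symmetric matrices.*

(c) *Every $r\in\{1,2,\dots,\infty\}$ occurs with $K=2$ and all entries of $B$ at least $1/4$.*

### 3.2. The splitting step

For $s\in\{1,2,\dots,\infty\}$, put
$$\omega=\min\{\rho/\rho_s,\ 1/\rho,\ n\},\qquad\delta=\omega^{-1/40}.$$
Let $\hat w$ be the vector of total degrees, normalized to have sum one.

For a matrix $W$, let $\|W\|_\diamond$ be the minimum of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over factorizations $W(i,j)=\langle u_i,v_j\rangle$. For an array with four indices, let $\|\cdot\|_\diamond$ be the dual of the cut norm. In both cases write $\|\cdot\|_*$ for the dual of $\|\cdot\|_\diamond$. Then
$$\|M\|_*\le2\|M\|_\square,\qquad\|F[z]\|_\diamond\le\|F\|_1.\tag{5}$$
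The first bound is Grothendieck's inequality for matrices (see [13]) and is immediate for four indices. The second holds because a product of indicator vectors has $\diamond$-norm at most one.

**Algorithm 1 (Split).** *Input:* a partition $\hat{\mathcal P}$ of the nodes and arrays $M_1,\dots,M_J$ with $h\in\{2,4\}$ indices.

1. For each $a$, find $\hat W_a$ minimizing $\|M_a-\hat w^{\otimes h}\circ W\|_*$ subject to $\|W\|_\diamond\le1/\delta$, to additive accuracy $\delta^9$.
2. Let $\hat\phi_i$ be the vector of all numbers $(\hat w_{j_2}\cdots\hat w_{j_h})^{1/2}\hat W_a(i,j_2,\dots,j_h)$.
3. While the unassigned nodes have $\hat w$-mass above $\delta$, do the following. Draw an unassigned pivot $i$ with probability proportional to $\hat w_i$, and a radius $\tau$ uniformly from $[\delta,2\delta]$. Form a new cell from the unassigned nodes $j$ in the $\hat{\mathcal P}$-cell of $i$ with $\|\hat\phi_j-\hat\phi_i\|_2\le\tau$.
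4. Add the remaining nodes to the first cell, and return the new cells.

For $h=2$, step 1 is a semidefinite program. For $h=4$, it is a linear program of exponential size.

### 3.3. Tuple refinement

Fix $s<\infty$ and put $q=\lceil n^2\rho\,\omega^{1/(2s)}\rceil$. Give each observed edge an independent uniform direction and an independent uniform mark in $[q]$. A *bin* consists of the edges with a given layer and mark. A bin with exactly $t$ edges, listed in random order, yields a tuple $(i_1,j_1,\dots,i_t,j_t)$. Let $\hat P_t$ be the empirical distribution of these tuples on $[n]^{2t}$.

**Algorithm 2 (Tuple refinement).** *Input:* $A_1,\dots,A_L$ and $s<\infty$.

1. Compute $\hat P_1,\dots,\hat P_s$, and put all nodes in one cell.
2. For all $t\le s$ and all current cells $U_a,V_a$, form the matrices
$$M(i,j)=\hat P_t(i,j,U_2,V_2,\dots,U_t,V_t).$$
If $s\ge2$, also form $M(i,j)=\hat P_2(i,V,j,V)$ for each current cell $V$.
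3. Apply Split to the current partition and these matrices.
4. If the number of cells has increased, return to step 2. Otherwise output the partition.

There are at most $n$ rounds, so for fixed $s$ the running time is polynomial in $n$ and $L$.

### 3.4. Two methods that apply to every order

*Wedge splitting.* Take $s=\infty$ and $q=\lceil n\rho\rceil$, and direct and mark the edges as above. A bin now consists of the edges with a given layer, mark and tail. A bin with exactly two edges yields its two heads, in random order. Let $\hat P_\wedge$ be the empirical distribution of these pairs, which is a thinned version of $S_{\rm sum}$. Apply Split once, to the one-cell partition and $\hat P_\wedge$. This takes polynomial time.

*Exhaustive splitting.* Take $s=2$. Apply Split once, to the one-cell partition and the whole array $\hat P_2$. This takes exponential time.

**Remark 1.** The proofs use only the orders of magnitude of $\omega$ and $q$. Thus $\rho$ may be replaced in the algorithms by any deterministic value of the same order. It may also be replaced by the observed edge density rounded down to a power of two. With probability tending to one, that number takes one of two deterministic values, and a union bound applies.

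## 4. Consistency results and lower bounds

### 4.1. Consistency results

We first show that the empirical arrays have block structure. The cut norm controls all choices of cells at once, so Algorithm 2 can reuse the same data in every round.

**Lemma 3.** *Suppose $\rho/\rho_s\to\infty$. Let $\hat P=\hat P_t$ and $h=2t$, where $t\le s<\infty$, or let $\hat P=\hat P_\wedge$ and $h=2$, where $s=\infty$. Then $\|\hat w-w\|_1\to0$ in probability. There are bounded deterministic arrays $F_n$ such that*
$$\mathbb P\big(\|\hat P-\hat w^{\otimes h}\circ F_n[z]\|_\square\le\delta^9\big)\to1.$$
*For $\hat P_t$, the arrays $F_n$ converge to a positive multiple of $\mathbb E[B^{\otimes t}]$. For $\hat P_\wedge$, the distances between distinct rows of $F_n$ are bounded away from zero for large $n$.*

Say that a partition of the nodes *represents* a partition $\mathcal P$ of $[K]$ if their cells can be matched bijectively so that, outside a set of $\hat w$-mass $O(\delta^4)$, the cell of node $i$ is matched to the cell of $z_i$.

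**Lemma 4.** *Suppose $\delta\to0$, $\hat w(\mathcal C_k)\ge\pi_k/2$ for all $k$, and $\hat{\mathcal P}$ represents $\mathcal P$. Suppose also that $J=O(1)$ and $\|M_a-\hat w^{\otimes h}\circ F_a[z]\|_\square\le\delta^9$ for bounded arrays $F_a$. With probability $1-O(\delta)$, the output of Split represents a refinement of $\mathcal P$. In this refinement, $k$ and $k'$ share a cell only if $\|F_a(k,\cdot)-F_a(k',\cdot)\|_1=O(\delta)$ for all $a$.*

**Theorem 1.**

(a) *Let $s<\infty$ and $\rho/\rho_s\to\infty$. With probability tending to one, the output of tuple refinement represents an $s$-silent partition. If $s\ge r$, the method is consistent.*

(b) *If $\rho/\rho_\infty\to\infty$, wedge splitting is consistent.*

(c) *If $\rho/\rho_2\to\infty$, exhaustive splitting is consistent.*

For finite $s$,
$$\rho/\rho_s=\min\{nL\rho,\ (nL\rho)^{1/s}(n^2\rho)^{1-1/s}\}.$$
So if the average number of edges per layer is bounded below, parts (a) and (c) require only $nL\rho\to\infty$.

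**Remark 2.** The discussion in the preprint of [5] asks for an information-theoretic upper bound in the general setting of [4], where communities have comparable sizes and $L^{-1}\sum_lB_l^2\succeq cI$. In that setting every subsequential limit satisfies our assumptions after normalization. Exhaustive splitting does not depend on the limit, so part (c) supplies this bound.

### 4.2. Lower bounds

**Theorem 2.** *In the random model, if $\rho=O(\rho_{\rm stat})$, then every estimator has $\liminf\mathbb E\hat f>0$.*

For the computational bound, we estimate $x=\mathbb 1\{z_1=z_2\}$. We allow the estimator to know which cell of a silent partition contains each label.

**Theorem 3.** *In the random model, suppose all entries of $B$ are at least $c_0>0$ almost surely. Let $\mathcal P$ be $s$-silent, where $2\le s\le\infty$, and let $y_i$ be the cell containing $z_i$. There is $c=c(c_0,C_0)>0$ with the following property. If $D\ge1$ and*
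$$\rho\le cD^{-4}\min(\rho_{s+1},\rho_\infty),$$
*then every polynomial $f$ of degree at most $D$ in the entries of $A_1,\dots,A_L$, with coefficients that may depend on $y$, satisfies*
$$\mathbb E(f-x)^2\ \ge\ \mathbb E\,{\rm Var}(x\mid y)-\frac1n.$$

Here $\infty+1=\infty$. The term $\mathbb E\,{\rm Var}(x\mid y)$ is the error obtained by ignoring the network. If $r\ge3$, some $(r-1)$-silent partition merges two communities, and this term is a positive constant. If $r\le2$, then $\rho_{\rm comp}=\rho_{\rm stat}$. Together with Theorems 1 and 2, this gives the classification.

**Corollary 1.** *In the random model, with the thresholds (1):*

(a) *Consistent community detection is possible if and only if $\rho/\rho_{\rm stat}\to\infty$.*

(b) *It is possible in polynomial time if $\rho/\rho_{\rm comp}\to\infty$. One uses tuple refinement with $s=r$ when $\rho_r<\rho_\infty$, and wedge splitting otherwise.*

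(c) *If $r\ge3$, the entries of $B$ are bounded away from zero, and $\rho\le cD^{-4}\rho_{\rm comp}$, then every polynomial of degree at most $D$ estimates $x$ with mean squared error bounded away from zero.*

For example, when $\rho\le n^{-\epsilon}\rho_{\rm comp}$, part (c) covers all degrees up to $n^{\epsilon/5}$ for large $n$.

### 4.3. An exponential error rate

A final vote improves consistency to an exponential rate. Suppose all entries of all $B_l$ lie in a known interval $[c_0,C_0]$ with $c_0>0$. Put $\eta=\min(\rho/\rho_{\rm comp},n^2\rho)^{-1/2}$.

**Algorithm 3 (Vote).**

1. Place each edge independently in $A^{(1)}$ with probability $\eta$, and in $A^{(2)}$ otherwise.
2. Obtain labels $\tilde z$ from $A^{(1)}$ as in Corollary 1(b).
3. Put $Y_l(k,m)=\sum_{\tilde z_i=k,\tilde z_j=m}A_l^{(1)}(i,j)$, $Y(k)=L^{-1}\sum_{l,m}Y_l(k,m)$ and $Y=\sum_kY(k)$. Let $\hat B_l(k,m)$ be $Y\,Y_l(k,m)/(Y(k)Y(m))$, truncated to $[c_0,C_0]$.
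4. Output $\hat z_i\in\arg\max_k\sum_{l,j}A_l^{(2)}(i,j)\log\hat B_l(k,\tilde z_j)$.

Define
$$I=\min_{k\ne k'}\max_{0\le u\le1}\Big(1-\sum_m\pi_m\mathbb E\big[B(k,m)^{1-u}B(k',m)^u\big]\Big).$$
This is the Chernoff–Hellinger divergence of [19] for testing one label when everything else is known. Taking $u=1/2$ and using Assumption 3 shows that $I>0$.

**Theorem 4.** *Suppose also that $n^2\rho\to\infty$ and $\rho/\rho_{\rm comp}\to\infty$. With probability tending to one, after relabelling and uniformly in $i$,*
$$\mathbb P(\hat z_i\ne z_i\mid A^{(1)},\tilde z)\le K\exp\{-(1-o(1))\,I\theta_inL\rho\}.$$
*In particular, recovery is exact with probability tending to one if $InL\rho\min_i\theta_i\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$.*

### 4.4. Comparison with spectral clustering on $A_{\rm sum}$ and $S_{\rm sum}$

**Table 1.** The thresholds for each order. When $L\le n$, every order has $\rho_{\rm stat}=1/(nL)$.

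| Order | $\rho_{\rm comp}$, $L\le n$ | $\rho_{\rm comp}$, $L\ge n$ | $\rho_{\rm stat}$, $L\ge n$ |
|---|---|---|---|
| $r=1$ | $1/(nL)$ | $1/(nL)$ | $1/(nL)$ |
| $r=2$ | $1/(nL)$ | $n^{-3/2}L^{-1/2}$ | $n^{-3/2}L^{-1/2}$ |
| $3\le r<\infty$ | $1/(nL)$ | $\min\{n^{-2}(n/L)^{1/r},\,1/(n\sqrt L)\}$ | $n^{-3/2}L^{-1/2}$ |
| $r=\infty$ | $1/(n\sqrt L)$ | $1/(n\sqrt L)$ | $n^{-3/2}L^{-1/2}$ |

- The guarantee for $A_{\rm sum}$ in [8] requires $\mathbb EB$ to be nonsingular. It therefore covers only part of the case $r=1$.
- Row $i$ of $S_{\rm sum}$ vanishes unless some layer contains a two-edge path starting at $i$. Such a path exists with probability $O(Ln^2\rho^2)$. So for $\rho=o(\rho_\infty)$, all but $o_{\mathbb P}(n)$ rows vanish, in every model.
- In the clustering experiments of [8], the $B_l$ are symmetrized matrices of independent uniform entries. Their mean has equal rows and their law has a density, so $r=2$ by Lemma 2. Here tuple refinement has a threshold smaller than $\rho_\infty$ by the factor $\sqrt{\min(n,L)}$, and Theorem 2 shows that this is optimal.
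- The hard example of [5] corresponds to $B=\mathbf{11}'\pm\frac12vv'$, with $v=(1,-1)'$, a fair sign and $\pi=(\frac12,\frac12)$. It has $r=\infty$. For any other fixed $\pi$, the entries of $B\pi=\mathbf 1\pm\frac12(v'\pi)v$ differ. Then $r=2$ and the gap disappears.

## 5. Estimation of the number of communities $K$

The estimator of $K$ in [8] maximizes averaged modularity, and finding one with a consistency guarantee is listed there as an open problem. Our algorithms do not take $K$ as input. By Theorem 1, the number of output cells equals $K$ with probability tending to one, at the same densities at which the labels are recovered.

The only structural input is $s$. When $L\le n$, every fixed $s\ge r$ gives the same threshold, and $s=2$ suffices for all models in Lemma 2(b). If $s$ is too small and $\rho/\rho_s\to\infty$, Theorem 1(a) shows that the output can merge communities, but still $\mathbb P(\hat K\le K)\to1$.

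## 6. Conclusion

The order of a multi-layer degree-corrected block model determines how sparse its layers can be. For $L\le n$, the square-root barrier appears exactly when some equitable partition merges communities and satisfies $\mathbb E[B\mid B^{\mathcal P}]=B^{\mathcal P}$. Every other model can be solved efficiently as soon as the total degree diverges.

Several questions remain. Our computational lower bound concerns low-degree polynomials, so it is evidence of hardness for general efficient algorithms and not a proof of it. We keep $(K,\pi,\mu)$ fixed and $\theta$ bounded, which excludes nearly silent sequences of models and heavy-tailed degrees. Finally, our tuning is asymptotic and we report no experiments. A fast spectral version of tuple refinement would be useful in practice.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

The matrices (3) are $\mathbb E[B\,p(B^{\mathcal P})]$, where $p$ is a monomial of degree at most $s-1$. Such a matrix is symmetric. Its rows therefore agree within cells if and only if it is constant on blocks. This holds if and only if it equals its block average $\mathbb E[B^{\mathcal P}p(B^{\mathcal P})]$, which is condition 1 of Definition 1.

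Let $G$ be the matrix (4). If $\mathcal P$ is equitable, its rows agree within cells. Conversely, if rows $k$ and $k'$ agree, then
$$\mathbb E(\bar B(k,V)-\bar B(k',V))^2=G(k,k)-G(k',k)-G(k,k')+G(k',k')=0.$$
Applying this to all $V$ and all $k,k'$ in a common cell gives equitability. ∎

### A.2. Proof of Lemma 2

Part (a) is Lemma 1 with $s=1$.

For (b), note that $(B\pi)_k=\sum_V\pi(V)\bar B(k,V)$. If $k\ne k'$ share a cell of an equitable partition, then $(B\pi)_k=(B\pi)_{k'}$ almost surely. This equation defines a hyperplane, since $B(k,k)$ has coefficient $\pi_k>0$.

For (c), take $\pi=(\frac12,\frac12)$ and $v=(1,-1)'$. Let $X$ be uniform on $[\frac12,\frac32]$, and let $p_j$ be the Legendre polynomial of degree $j$, so that $|p_j|\le1$ on $[-1,1]$. Put
$$B=X\mathbf{11}'+\tfrac14p_j(2X-2)\,vv'.$$
Then $\mathbb E[B]\pi=\mathbf 1$ and Assumption 3 holds. The one-cell partition is equitable, with $B^{\mathcal P}=X\mathbf{11}'$. By orthogonality, it is $s$-silent exactly when $s\le j$. Thus $r=j+1$. For $B=\mathbf{11}'\pm\frac12vv'$ with a fair sign, the one-cell partition is $\infty$-silent. ∎

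### A.3. Proof of Lemma 3

*Degrees.* The total degree of node $i$ has mean $nL\rho\,\theta_i(\gamma_{z_i}+O(1/n))$, where
$$\gamma_k=L^{-1}\sum_{l,m}B_l(k,m)w(\mathcal C_m)\to1.$$
Its variance is $O(nL\rho)$. Let $w^\circ$ be the probability vector proportional to $(w_i\gamma_{z_i})_i$. Summing the mean absolute deviations and using $nL\rho\ge\omega$ gives
$$\|\hat w-w^\circ\|_1=O_{\mathbb P}(\omega^{-1/2}).\tag{6}$$
Moreover $w_i=\beta_{z_i}w_i^\circ$ for deterministic numbers $\beta_k\to1$. This proves the first claim.

*Number of tuples.* For $\hat P_t$, put $\lambda=n^2\rho/q$ and $N=Lq(\lambda/2)^t/t!$. The choice of $q$ gives
$$\tfrac12\omega^{-1/(2s)}\min(1,n^2\rho)\le\lambda\le\omega^{-1/(2s)}.$$
Consequently,
$$N\gtrsim Ln^2\rho\,\lambda^{s-1}\gtrsim\omega^{-1/2}L\min\{n^2\rho,(n^2\rho)^s\}\ge n\omega^{1/2}.$$
For $\hat P_\wedge$, put $t=2$, $\lambda=n\rho/q\le1$ and $N=nLq\lambda^2/8$. Then $N\gtrsim nL\min\{n\rho,(n\rho)^2\}\ge n\omega$.

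*Poisson coupling.* Give each pair in each layer an independent Poisson number of copies, with mean
$$-\log(1-\Omega_l(i,j))=\Omega_l(i,j)(1+O(\rho)).$$
Direct and mark all copies independently. Keeping only the first copy of each pair reproduces the law of the marked data. Let $T$ and $\tilde T$ be the arrays of tuple counts from the first copies and from all copies, with the same ordering in identical bins.

With all copies present, the bins are independent Poisson processes. Each has total intensity $O(\lambda)$, of which any one pair carries $O(\lambda/n)$. A bin can contribute differently to $T$ and $\tilde T$ only if it contains $t$ copies, one of which has a twin, meaning another copy of the same pair in the same layer.

By the factorial moments of a Poisson process, the expected number of such $t$-tuples in a bin is $O(\lambda^t\rho)$ when the twin is outside the tuple. It is $O(\lambda^t/n)$ when the twin is inside. Hence
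$$\mathbb E\|T-\tilde T\|_1=O(N/\omega).\tag{7}$$

*The mean.* A bin with intensity $\nu$ and total mass $|\nu|$ yields the ordered list $(e_1,\dots,e_t)$ with probability $e^{-|\nu|}\prod_a\nu(e_a)/t!$.

For $\hat P_t$, a bin of layer $l$ has intensity $\nu_l(i,j)=\frac\lambda2w_iw_jB_l(z_i,z_j)$, up to an $\ell_1$ error $O(\lambda/\omega)$. For $\hat P_\wedge$, a bin of layer $l$ with tail $i$ has intensity $\nu_{li}(j)=\frac\lambda2\theta_iw_jB_l(z_i,z_j)$, with the same error. Therefore
$$\|N^{-1}\mathbb E\tilde T-w^{\otimes h}\circ H_n[z]\|_1=O(1/\omega),\tag{8}$$
where, in the two cases respectively,
$$H_n=\frac1L\sum_le^{-|\nu_l|}B_l^{\otimes t},\qquad H_n(k,m)=\frac1{nL}\sum_{l,i}e^{-|\nu_{li}|}\theta_i^2B_l(k,z_i)B_l(m,z_i).$$

*Concentration.* For fixed sign vectors, $\langle\tilde T,u_1\otimes\dots\otimes u_h\rangle$ is a sum of independent variables in $\{-1,0,1\}$ with total variance $O(N)$. Since $N\ge n$ for large $n$, Bernstein's inequality bounds the probability of a deviation $C\sqrt{nN}$ by $2e^{-hn}$, for a large constant $C$. The cut norm is attained at sign vectors, of which there are $2^{hn}$ choices. Thus
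$$N^{-1}\|\tilde T-\mathbb E\tilde T\|_\square=O_{\mathbb P}(\omega^{-1/4}).\tag{9}$$

*Normalization.* Let $c_n$ be the sum of the entries of $w^{\otimes h}\circ H_n[z]$. For $\hat P_t$ we have $\lambda\to0$. So $H_n\to\mathbb E[B^{\otimes t}]$ and $c_n\to\mathbb E(\pi'B\pi)^t$, which is at least one by Jensen's inequality.

For $\hat P_\wedge$, the Cauchy–Schwarz inequality gives $n^{-1}\sum_{i\in\mathcal C_k}\theta_i^2\ge w(\mathcal C_k)^2$. Hence
$$\liminf u'H_nu\ge c\,\mathbb E\|Bu\|_2^2\qquad\text{for all }u\in\mathbb R^K.$$
Taking $u=\pi$ shows that $c_n$ is bounded away from zero. Taking $u$ to be the difference of two coordinate vectors shows, by Assumption 3, that the rows of $H_n$ are separated.

In both cases put $F_n=c_n^{-1}\beta^{\otimes h}\circ H_n$. The cut norm bounds the sum of the entries, so (7)–(9) show that the number of tuples is $N(c_n+O_{\mathbb P}(\omega^{-1/4}))$. Dividing by this number and using (6),
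$$\|\hat P-\hat w^{\otimes h}\circ F_n[z]\|_\square=O_{\mathbb P}(\omega^{-1/4})=O_{\mathbb P}(\delta^{10}).\qquad∎$$

### A.4. Proof of Lemma 4

By (5), the array $F_a[z]$ is feasible in step 1 for small $\delta$, with objective at most $2\delta^9$. The objective at $\hat W_a$ is therefore at most $3\delta^9$. For $\Delta=\hat W_a-F_a[z]$, duality gives
$$\langle\hat w^{\otimes h}\circ\Delta,\Delta\rangle\le\|\hat w^{\otimes h}\circ\Delta\|_*\|\Delta\|_\diamond\le5\delta^9\cdot\frac2\delta.$$
Define $\phi_k$ as in step 2, with $F_a(k,z_{j_2},\dots,z_{j_h})$ in place of $\hat W_a(i,j_2,\dots,j_h)$. Summing over $a$ yields
$$\sum_i\hat w_i\|\hat\phi_i-\phi_{z_i}\|_2^2=O(\delta^8).$$
Call node $i$ *good* if $\|\hat\phi_i-\phi_{z_i}\|_2\le\delta^2$ and it lies in the correct cell of $\hat{\mathcal P}$. The other nodes have mass $O(\delta^4)$.

We claim that, throughout step 3, the good nodes of each community are either all unassigned or all in one cell. Suppose this holds before an iteration. If no good node is unassigned, the remaining mass is below $\delta$ and the loop stops. Otherwise the remaining mass is bounded below, so the pivot is good with probability $1-O(\delta^4)$.

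The distances from the pivot to the good nodes of one community lie in an interval of length $2\delta^2$. The radius misses all $K$ such intervals with probability at least $1-2K\delta$. The new cell then contains all or none of the good nodes of each community. It contains those of the pivot's community, since $2\delta^2<\delta$.

So with probability $1-O(\delta)$ the claim holds, and the loop ends within $K$ iterations with all good nodes assigned. The output represents a refinement of $\mathcal P$. If $k$ and $k'$ share a cell, then $\|\phi_k-\phi_{k'}\|_2\le4\delta+2\delta^2$. Since $\hat w(\mathcal C_m)\ge\pi_m/2$ for all $m$, this gives the bound on $F_a(k,\cdot)-F_a(k',\cdot)$. ∎

### A.5. Proof of Theorem 1

(a) Work on the events of Lemma 3 for all $t\le s$. Suppose the current partition represents $\mathcal P$, as it does initially. It has at most $K$ cells, so step 2 forms $O(1)$ matrices.

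Summing indices over cells does not increase the cut norm. Each matrix is therefore within $\delta^9$ of $\hat w^{\otimes2}\circ F[z]$ in cut norm. Here $F$ is obtained from $F_n$ by summing each contracted index $k$ against $\hat w(\hat U\cap\mathcal C_k)$, where $\hat U$ is the node cell used for that index. If $\hat U$ is matched to $U\in\mathcal P$, then
$$\hat w(\hat U\cap\mathcal C_k)=\pi_k\mathbb 1\{k\in U\}+o(1).$$
Thus $F$ is within $o(1)$ of a fixed positive multiple of the corresponding matrix (3) or (4).

By Lemma 4, with probability $1-O(\delta)$ the next partition represents a refinement of $\mathcal P$. If $\mathcal P$ is not $s$-silent, Lemma 1 gives two unequal rows in one cell. Their distance is at least a positive constant, because there are finitely many partitions. Lemma 4 then makes the refinement strict.

Consequently the algorithm stops within $K$ rounds, at an $s$-silent partition. If $s\ge r$, this is the partition into singletons. Then $\hat K=K$ and $\hat f\le O(\delta^4)+\|\hat w-w\|_1\to0$.

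(b) The rows of $F_n$ are separated by Lemma 3, so Lemma 4 yields the partition into singletons.

(c) By Lemmas 3 and 4, it suffices to show that the slices of $\mathbb E[B\otimes B]$ along the first index are distinct. If slices $k$ and $k'$ agree, then
$$\mathbb E[(B(k,m)-B(k',m))B(a,b)]=0\qquad\text{for all }m,a,b.$$
Take $(a,b)=(k,m)$ and $(a,b)=(k',m)$, and subtract. This gives $B(k,m)=B(k',m)$ almost surely for all $m$, contrary to Assumption 3. ∎

### A.6. Proof of Theorem 2

If $r=1$, choose any $k\ne k'$. If $r\ge2$, use Lemma 2(a) to choose $k\ne k'$ with equal rows in $\mathbb EB$. Fix a node $i$ and condition on all other labels. Given $z_i=k$, the layers are independent with common law
$$Q_k=\mathbb E[R_k^B\otimes S^B].$$
Here $R_k^B$ is the law, given $B$, of the edges at $i$, and $S^B$ is the law of the other edges.

Both $R_k^B$ and $R_{k'}^B$ give mass $1-O(n\rho)$ to the empty set. So $\|R_k^B-R_{k'}^B\|_1=O(n\rho)$, and the same bound holds for $\|Q_k-Q_{k'}\|_1$.

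Now let $r\ge2$. The law $S^B$ is within $O(n^2\rho)$ in $\ell_1$ of the point mass at the empty set. Hence
$$\|Q_k-Q_{k'}\|_1\le\|\mathbb E[R_k^B-R_{k'}^B]\|_1+O(n^3\rho^2).$$
Under $R_k^B$, two or more edges have probability $O(n^2\rho^2)$. The single edge $\{i,j\}$ has probability $\rho\theta_i\theta_jB(k,z_j)+O(n\rho^2)$, and the leading term has the same mean for $k$ and $k'$. The first term on the right is therefore $O(n^2\rho^2)$. This gives
$$\|Q_k-Q_{k'}\|_1=O(\min\{n\rho,n^3\rho^2\}).$$

In either case, $\rho=O(\rho_{\rm stat})$ implies $\|Q_k-Q_{k'}\|_1=O(1/L)$. Coupling layer by layer, the data under $z_i=k$ and $z_i=k'$ coincide with probability at least $(1-C/L)^L\ge c$.

Fix $j\ne i$ and restrict to $z_j=k$. It follows that any estimator misjudges whether $z_i=z_j$ with probability at least $c\min_m\pi_m^2$. The misjudged pairs have total weight $\sum w_iw_j\le2\hat f$, while $\sum_{i\ne j}w_iw_j\to1$. Taking expectations proves the theorem. ∎

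### A.7. Proof of Theorem 3

We distinguish three cases:

- (I) $s=\infty$;
- (II) $s<\infty$ and $L\le n$;
- (III) $s<\infty$ and $L>n$.

Condition on $y$. In cases (I) and (II), condition also on all $B_l^{\mathcal P}$. Expectations below are conditional. The labels and the layer matrices remain independent, and the variance of $x$ is ${\rm Var}(x\mid y)$.

*Step 1: reduction to cumulants.* For a potential edge $e=(l,\{i,j\})$, put $A_e=A_l(i,j)$, $\sigma_e=\rho\theta_i\theta_j$ and $\xi_e=B_l(z_i,z_j)$. For a set $\alpha$ of such edges, write $\xi^\alpha=\prod_{e\in\alpha}\xi_e$, and similarly for other products. Define $\kappa_\alpha$ recursively by
$$\mathbb E[x\xi^\alpha]=\sum_{\beta\subseteq\alpha}\kappa_\beta\,\mathbb E[\xi^{\alpha\setminus\beta}].\tag{10}$$
In particular $\kappa_\emptyset=\mathbb Ex$. We use two facts.

First, $|\kappa_\alpha|\le(C_0(h+1))^h$ when $|\alpha|=h$. This follows by induction from $1+\sum_{j<h}\binom hjh^j\le(h+1)^h$.

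Second, suppose the variables indexed by a nonempty $\alpha_0\subseteq\alpha$ are independent of $(x,(\xi_e)_{e\in\alpha\setminus\alpha_0})$. Then $\kappa_\alpha=0$. Indeed, setting $\kappa_\beta=0$ whenever $\beta$ meets $\alpha_0$ solves (10) on the subsets of $\alpha$, and the solution is unique.

Write $A_e=\mathbb 1\{U_e\le\sigma_e\xi_e\}$ with independent uniform variables $U_e$. For small $c$ we have $c_0\sigma_e\le\sigma_e\xi_e\le\frac12$. Put
$$g_e=\frac{\mathbb 1\{U_e\le c_0\sigma_e\}}{c_0\sigma_e}-2\cdot\mathbb 1\{U_e>\tfrac12\}.$$
These variables are independent and centred. They satisfy $\mathbb Eg_e^2\le2/(c_0\sigma_e)$ and $\mathbb E[g_eA_e\mid z,B_1,\dots,B_L]=1$.

Let $G=\sum_{|\alpha|\le D}\kappa_\alpha\sigma^\alpha g^\alpha$. For $|\beta|\le D$, equation (10) gives
$$\mathbb E[GA^\beta]=\sigma^\beta\sum_{\alpha\subseteq\beta}\kappa_\alpha\mathbb E[\xi^{\beta\setminus\alpha}]=\mathbb E[xA^\beta].$$
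We may take $f$ multilinear, so $\mathbb E[xf]=\mathbb E[Gf]$. Therefore
$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\mathbb EG^2\ge{\rm Var}(x)-\sum_{1\le|\alpha|\le D}(C\rho)^{|\alpha|}\kappa_\alpha^2.\tag{11}$$

*Step 2: pruning.* Fix a nonempty $\alpha$ and call all its edges *active*. To *deactivate* $e=(l,\{i,j\})$ is to replace $\xi_e$ by $\bar B_l(y_i,y_j)$. Apply the following rules for as long as possible.

- **Rule 1.** Deactivate an edge if it has an endpoint $j\notin\{1,2\}$ that lies in no other active edge.
- **Rule 2** (cases (I) and (III) only). Deactivate an edge if it is the only active edge of its layer, and $\alpha$ has at most $s$ edges in that layer.

Neither rule changes any moment $\mathbb E[\xi^\beta]$ or $\mathbb E[x\xi^\beta]$ with $\beta\subseteq\alpha$. For Rule 1, the label $z_j$ occurs only in $\xi_e$. Averaging over it gives $\bar B_l(z_i,y_j)$, which equals $\bar B_l(y_i,y_j)$ by equitability.

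For Rule 2, fix the labels and the other layers. The matrix $B_l$ enters through $\xi_e$ times a monomial in $B_l^{\mathcal P}$. In case (III) this monomial has degree at most $s-1$, so Definition 1 applies. In case (I) we use $\mathbb E[B\mid B^{\mathcal P}]=B^{\mathcal P}$.

Thus pruning leaves $\kappa_\alpha$ unchanged. Suppose $\kappa_\alpha\ne0$. For each layer $l$ used by $\alpha$, let $a_l$ and $b_l$ be its final numbers of active and inactive edges. The second fact of Step 1 has three consequences:

- Each $a_l\ge1$. Otherwise the variables of layer $l$ depend only on $B_l$ and are independent of the rest.
- Some active edge meets $\{1,2\}$. Otherwise $x$ is independent of all the variables.
- In cases (I) and (II), each $b_l=0$, because inactive variables are constants.

Since Rule 2 no longer applies, we also have $a_l\ge2$ in case (I). In case (III), we have $a_l\ge2$ or $b_l\ge s$.

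*Step 3: the weight of a surviving set.* Suppose $\alpha$ has $h$ edges and uses $u$ layers and $v$ nodes outside $\{1,2\}$. Put $a=\sum_la_l$ and $b=\sum_lb_l$.

By Rule 1, a node outside $\{1,2\}$ that meets an active edge meets at least two. These nodes account for at most $2a-1$ active endpoints, so there are at most $a-1$ of them. Hence $v\le a-1+2b$.

Write $\rho=\varepsilon\rho^\dagger$, where $\rho^\dagger=\min(\rho_{s+1},\rho_\infty)$. Then
$$\rho^hn^vL^u\le\frac{\varepsilon^h}n\prod_lL\,(n\rho^\dagger)^{a_l}(n^2\rho^\dagger)^{b_l},$$
where the product is over the layers used by $\alpha$. We check that each factor is at most one, noting that $n\rho^\dagger\le L^{-1/2}\le1$.

- In case (I), $a_l\ge2$ and $b_l=0$.
- In case (II), $n\rho^\dagger=1/L$, $a_l\ge1$ and $b_l=0$.
- In case (III), $n^2\rho^\dagger\le(n/L)^{1/(s+1)}\le1$, which settles $a_l\ge2$. If $a_l=1$, then $b_l\ge s$, and the factor is at most $(L/n)(n^2\rho^\dagger)^{s+1}\le1$.

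We conclude that
$$\kappa_\alpha\ne0\quad\Longrightarrow\quad\rho^hn^vL^u\le\varepsilon^h/n.\tag{12}$$

*Step 4: summation.* We have $u\le h$ and $v\le2h$. So the number of sets with given $(h,u,v)$ is at most
$$n^vL^u\,\frac{(u(v+2)^2/2)^h}{h!}\le n^vL^u(Ch^2)^h.$$
For each $h$ there are at most $h(2h+1)$ pairs $(u,v)$. By (12) and the bound on $|\kappa_\alpha|$, the sum in (11) is at most
$$\frac1n\sum_{h=1}^D(C\varepsilon h^4)^h,$$
where $C$ depends only on $c_0$ and $C_0$. This is at most $1/n$ when $\varepsilon\le1/(2CD^4)$. Averaging over the conditioning completes the proof. ∎

### A.8. Proof of Theorem 4

The data $A^{(1)}$ follow the model with density $\eta\rho$. We have $\eta\to0$, $\eta\rho/\rho_{\rm comp}\to\infty$ and $\eta n^2\rho\to\infty$. By Theorem 1 and Lemma 3, after relabelling, the nodes misclassified by $\tilde z$ have $w$-mass $o_{\mathbb P}(1)$. They also carry an $o_{\mathbb P}(1)$ fraction of the edge endpoints of $A^{(1)}$.

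Computed with the true labels, $Y_l(k,m)$ would have mean $\eta n^2\rho(\pi_k\pi_mB_l(k,m)+o(1))$ and variance $O(\eta n^2\rho)$, uniformly in $l$. It follows that
$$\frac1L\sum_l\Big|\frac{Y_l(k,m)}{\eta n^2\rho}-\pi_k\pi_mB_l(k,m)\Big|\to0$$
in probability. Since $\mathbb E[B]\pi=\mathbf 1$, we get $Y(k)/(\eta n^2\rho)\to\pi_k$. Hence $L^{-1}\sum_l\|\hat B_l-B_l\|_1\to0$ in probability.

By Hoeffding's inequality and a union bound, the maximum total degree in $A^{(1)}$ is $o_{\mathbb P}(nL)$. Restrict to an event of probability tending to one on which all these relative errors are bounded by one deterministic $o(1)$ sequence.

Given $A^{(1)}$ and $\tilde z$, the edges of $A^{(2)}$ are independent, with probabilities
$$p_l(i,j)=(1-A_l^{(1)}(i,j))\,\frac{(1-\eta)\Omega_l(i,j)}{1-\eta\Omega_l(i,j)}.$$
Let $z_i=k$, $k'\ne k$ and $u\in[0,1]$. By Chernoff's bound, the conditional probability that $k'$ scores at least as high as $k$ is at most
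$$\exp\Big\{\sum_{l}\sum_{j\ne i}p_l(i,j)\Big[\Big(\frac{\hat B_l(k',\tilde z_j)}{\hat B_l(k,\tilde z_j)}\Big)^u-1\Big]\Big\}.$$
The bracket is bounded and Lipschitz on $[c_0,C_0]^2$. Replacing $p_l,\hat B_l,\tilde z$ by $\Omega_l,B_l,z$ therefore changes the exponent by $o(\theta_inL\rho)$, uniformly in $i$. By Assumption 2, the exponent equals
$$\theta_inL\rho\Big(\sum_m\pi_m\mathbb E\big[B(k,m)^{1-u}B(k',m)^u\big]-1+o(1)\Big).$$
Optimize over $u$ and sum over $k'$. The exact recovery statement follows from a union bound over the nodes. ∎

## References

[1] S. Paul, Y. Chen, Spectral and matrix factorization methods for consistent community detection in multi-layer networks, Annals of Statistics 48 (2020).

[2] S. Chen, S. Liu, Z. Ma, Global and individualized community detection in inhomogeneous multilayer networks, Annals of Statistics 50 (2022).

[3] J. Lei, K. Chen, B. Lynch, Consistent community detection in multi-layer network data, Biometrika 107 (2020).

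[4] J. Lei, K. Z. Lin, Bias-adjusted spectral clustering in multi-layer stochastic block models, Journal of the American Statistical Association 118 (2023).

[5] J. Lei, A. R. Zhang, Z. Zhu, Computational and statistical thresholds in multi-layer stochastic block models, Annals of Statistics 52 (2024); arXiv:2311.07773.

[6] J. Agterberg, Statistically and computationally optimal estimation and inference of common subspaces, arXiv:2606.06483.

[7] S. Gong, D. Huang, Z. Li, Fundamental limits of community detection in contextual multi-layer stochastic block models, arXiv:2602.08173.

[8] H. Qing, Community detection by spectral methods in multi-layer networks, Applied Soft Computing 171 (2025) 112769; arXiv:2403.12540.

[9] I. Välimaa, L. Leskelä, Consistent spectral clustering in sparse tensor block models, arXiv:2501.13820.

[10] V. Feldman, W. Perkins, S. Vempala, On the complexity of random satisfiability problems with planted solutions, SIAM Journal on Computing 47 (2018).

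[11] T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, L. Zdeborová, Statistical and computational phase transitions in spiked tensor estimation, ISIT (2017).

[12] C. Godsil, G. Royle, Algebraic Graph Theory, Springer, 2001.

[13] O. Guédon, R. Vershynin, Community detection in sparse networks via Grothendieck's inequality, Probability Theory and Related Fields 165 (2016).

[14] C. Borgs, J. T. Chayes, H. Cohn, S. Ganguly, Consistent nonparametric estimation for heavy-tailed sparse graphs, Annals of Statistics 49 (2021).

[15] G. Calinescu, H. Karloff, Y. Rabani, Approximation algorithms for the 0-extension problem, SIAM Journal on Computing 34 (2005).

[16] L. Florescu, W. Perkins, Spectral thresholds in the bipartite stochastic block model, COLT (2016).

[17] T. Schramm, A. S. Wein, Computational barriers to estimation from low-degree polynomials, Annals of Statistics 50 (2022).

[18] Y. Sohn, A. S. Wein, Sharp phase transitions in estimation with low-degree polynomials, STOC (2025).

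[19] E. Abbe, C. Sandon, Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery, FOCS (2015).
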